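# The Statistical Price of Support Information in Robust Supervised Learning

Claude

*Autonomous unpublished manuscript*

Wasserstein robust optimization and robust satisficing models can confine their adversary to a support set. At a fixed radius, this can only lower the robust objective. We determine how much the radius must then grow if the objective is still to bound the true loss of every predictor. We consider linear predictors, convex losses and $S$ independent samples from a distribution on the unit ball. The support set is assumed to contain the $\varepsilon$-neighborhood of the true support, where $0\le\varepsilon\le 1/8$. For the Euclidean norm and the tractable type-$p$ models of Sim et al. (2021), the expected required radius has worst-case order

$$S^{-1/2}+M\big(1/(\varepsilon^2S)\big)^{1/p},$$

where $M(x)=x\log(e/x)$ for $x\le1$ and $M(x)=1$ otherwise. The worst case is over dimensions, distributions, supports and losses. The same order holds for the exact Wasserstein model, up to a squared logarithm in the first term when $1<p\le2$. Without padding, ellipsoidal supports retain the dimension-free rate, whereas a nonnegativity constraint in dimension $N$ can force a radius of order $\min\{1,\sqrt{N/S}\}$. We also give a classification problem in which a correct support set reduces robust satisficing to random guessing at every nontrivial target, although the model without support information can classify perfectly.

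*Key words*: robust optimization, robust satisficing, support information, finite sample guarantees, classification

## 1. Introduction

A data-driven robust learning model returns a predictor together with a bound on its loss under the true distribution. Mohajerin Esfahani and Kuhn (2018) justify this bound by choosing a Wasserstein ball that contains the true distribution with high probability. The guarantee for robust satisficing in Long et al. (2023) also rests on the Wasserstein distance between the true and empirical distributions. This distance converges very slowly in high dimensions (Fournier and Guillin 2015).

Much smaller radii suffice for linear prediction. Blanchet et al. (2019) obtain asymptotic prescriptions, and Shafieezadeh-Abadeh et al. (2019), Wu et al. (2022) and Montiel Olea et al. (2022) obtain finite sample guarantees. These results concern models in which the data can be moved freely. Gao (2023) proves root-$S$ guarantees for general loss classes, with a remainder term. Azizian et al. (2023) and Le and Malick (2025) remove the remainder on compact supports, with constants that depend on the loss class and on the true distribution.

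Support constraints are an important modeling feature of the robust approach. They can represent nonnegativity, ranges and categorical features, and they lead to models that differ from regularization (Selvi et al. 2022). Sim et al. (2021) propose tractable type-$p$ models that accommodate such constraints. They show that a support set tightens the regularized objective while preserving the guarantee based on the Wasserstein distance. This leaves open whether support information remains harmless at the much smaller radii that suffice without it.

We answer this question for bounded data, linear predictors and convex losses. Support information can destroy dimension-free guarantees, and enlarging the support by a margin $\varepsilon$ restores them. Theorems 1 and 2 give the worst-case trade-off between margin and radius for every $p\ge1$, including its logarithmic factor. They match for the Euclidean and maximum norms in sufficiently high dimension. Theorems 3 and 4 show that, without a margin, the answer depends on the shape of the support. Theorem 5 shows that the failure can affect the optimal predictors themselves. To our knowledge, neither this failure nor the trade-off has been identified before.

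Our empirical process estimate is an optimistic rate in the sense of Srebro et al. (2010), and it is related to the margin bounds of Larsen and Schalburg (2025). Its proof combines covering by mistake bounds (Zhang 2002) with a decomposition by magnitude (Haviv and Regev 2017). Burstein et al. (2026) recently used a descent argument to remove a logarithm from the related restricted isometry problem. Uniformity over Lipschitz functions of a projection is studied by Boedihardjo (2024). Unobserved coordinates are a familiar source of lower bounds for margins (Grønlund et al. 2020). We prove the versions of these tools that we need.

**Notation.** We write $[S]=\{1,\dots,S\}$ and $x^+=\max\{x,0\}$. The norm $\|\cdot\|$ on $\mathbb R^N$ has dual norm $\|\cdot\|_*$ and closed unit ball $\mathcal B$. The coordinate vectors are $e_i$. We fix $p\in[1,\infty)$ and write $\|f\|_{\mathbb P}=(\mathbb E_{\mathbb P}[f^p])^{1/p}$ for $f\ge0$. The positive constants $c,C$ are absolute, $C_p$ depends only on $p$, and their values may change between occurrences. Let

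$$M(x)=x\log(e/x)\quad(0<x\le1),\qquad M(x)=1\quad(1\le x\le\infty).$$

This function is nondecreasing and satisfies $M(ax)\le aM(x)$ for $a\ge1$.

## 2. Robust learning models and the required radius

Let $\hat z_1,\dots,\hat z_S$ be independent samples from $\mathbb P^*$, with empirical distribution $\hat{\mathbb P}$. Throughout, the true support $\mathcal Z^*$ is contained in $\mathcal B$. The modeler specifies a closed support set $\mathcal Z\supseteq\mathcal Z^*$.

Let $\ell:\mathbb R\to\mathbb R_+$ be convex. For a predictor $(\alpha,\beta)$ and $\kappa\ge0$, define

$$f(z)=\ell(\alpha+\beta^\top z),\qquad f_\kappa(v)=\sup_{z\in\mathcal Z}\{f(z)-\kappa\|z-v\|\}.$$

In regression, the response is one coordinate of $z$. The type-$p$ robust optimization and robust satisficing models of Sim et al. (2021, Theorems 3 and 5) are

$$\min\ \big\{\|f_\kappa\|_{\hat{\mathbb P}}+\kappa r\big\}\qquad\text{and}\qquad\min\ \big\{\kappa:\ \|f_\kappa\|_{\hat{\mathbb P}}\le T\big\}. \tag{1}$$

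Both minimize over $\kappa\ge0$ and a feasible set of predictors.

**Definition 1 (required radius).** The required radius $\hat r$ is the smallest $r\ge0$ such that

$$\|f\|_{\mathbb P^*}\le\|f_\kappa\|_{\hat{\mathbb P}}+\kappa r\qquad\forall\alpha\in\mathbb R,\ \beta\in\mathbb R^N,\ \kappa\ge0. \tag{2}$$

When $r\ge\hat r$, the first objective in (1) bounds the true loss of every predictor. Moreover, every feasible solution of the second model has true loss at most $T+\kappa r$. These statements remain valid when the predictor and the target are selected from the data.

The exact Wasserstein model evaluates $\sup\|f\|_{\mathbb P}$ over the distributions $\mathbb P$ on $\mathcal Z$ with $\Delta_p(\mathbb P,\hat{\mathbb P})\le r$, where $\Delta_p$ is the type-$p$ Wasserstein distance. Let $\hat r_W$ be the infimum of the radii at which this value is at least $\|f\|_{\mathbb P^*}$ for every predictor. Theorem 4 of Sim et al. (2021) gives

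$$\hat r\le\hat r_W\le\Delta_p(\mathbb P^*,\hat{\mathbb P})\le2, \tag{3}$$

with $\hat r=\hat r_W$ when $p=1$.

We measure the geometry of the norm in a standard way (see Juditsky and Nemirovski 2008).

**Definition 2 (smooth norm).** The norm is $D$-smooth, where $D\ge1$, if some differentiable function $\Phi$ with $\Phi(0)=0$ satisfies

$$\Phi(u)\ge\tfrac12\|u\|^2,\qquad\Phi(u+z)\le\Phi(u)+\nabla\Phi(u)^\top z+\tfrac D2\|z\|^2\qquad\forall u,z.$$

The $\ell_q$-norm is $(q-1)$-smooth for $2\le q<\infty$. Thus the Euclidean norm, which corresponds to Ridge regularization, has $D=1$. The maximum norm, which corresponds to LASSO, admits $D=2e\log(eN)$: take $\Phi=\frac12\|\cdot\|_q^2$ with $q=2\log(eN)$.

## 3. Padded supports

We call $\mathcal Z$ *$\varepsilon$-padded* if it contains $\mathcal Z^*+\varepsilon\mathcal B$. Any valid support set becomes $\varepsilon$-padded when $\varepsilon\mathcal B$ is added to it. This adds $\varepsilon\|\cdot\|_*$ to its support function, so the conic formulations of (1) for piecewise linear losses remain available.

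**Theorem 1.** *Suppose that the norm is $D$-smooth and that $\mathcal Z$ is $\varepsilon$-padded, with $0\le\varepsilon\le1$. Let $\delta\in(0,1)$ and $d=(D+\log(1/\delta))/S$. With probability at least $1-\delta$, the following bounds hold for all convex nonnegative losses simultaneously.*

1. *For the tractable models,*
$$\hat r\le C_p\Big(\sqrt d+M(d/\varepsilon^2)^{1/p}\Big).$$
2. *For the exact Wasserstein model,*
$$\hat r_W\le C_p\Big(\sqrt d\,\log^2(eS)+M(d/\varepsilon^2)^{1/p}\Big).$$

The theorem places no bound on the coefficients and no nondegeneracy condition on $\mathbb P^*$. The choice $\varepsilon=1$ covers the model without support information.

The difficulty is that, under a support constraint, $\kappa$ no longer controls the Lipschitz constant of $f$. We therefore split the loss into a part whose slope is at most $2\kappa$ and a steeper part. The first part generalizes because its slope is small. On the second part, moving the samples by $\varepsilon$ gains more than it costs. This gain absorbs the sampling error, except for an amount corresponding to a probability mass of order $M(d/\varepsilon^2)$. Moving that mass across the support accounts for the second term.

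Both terms are necessary.

**Theorem 2.** *Let $\ell(w)=(1-w)^+$ and $0\le\varepsilon\le1/8$. Consider either the Euclidean norm with $N\ge9S$ and $D=1$, or the maximum norm with $N\ge(20S)^8$ and $D=\log N$. There is a finitely supported distribution on $\mathcal B$ such that, for $\mathcal Z=\operatorname{conv}(\mathcal Z^*)+\varepsilon\mathcal B$,*

$$\mathbb E[\hat r_W]\ge\mathbb E[\hat r]\ge c\Big(\min\{1,\sqrt{D/S}\}+M\big(D/(\varepsilon^2S)\big)^{1/p}\Big).$$

### How much padding is needed

For the Euclidean norm, let $r_p^*(S,\varepsilon)$ be the supremum of $\mathbb E[\hat r]$ over all dimensions, distributions on $\mathcal B$, $\varepsilon$-padded supports and convex nonnegative losses.

**Corollary 1.** *For $0\le\varepsilon\le1/8$, up to factors depending only on $p$,*

$$r_p^*(S,\varepsilon)\asymp S^{-1/2}+M\big(1/(\varepsilon^2S)\big)^{1/p}.$$

*Consequently, the following hold as $S\to\infty$ with $\varepsilon=\varepsilon_S\le1/8$.*

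1. *$r_p^*\to0$ if and only if $\varepsilon\sqrt S\to\infty$.*
2. *For $p<2$, we have $r_p^*=O(S^{-1/2})$ if and only if $\varepsilon=\Omega\big(S^{-(2-p)/4}\sqrt{\log S}\big)$.*
3. *For $p\ge2$, we have $r_p^*=O\big((\log S/S)^{1/p}\big)$ if and only if $\varepsilon=\Omega(1)$.*

The rates in parts 2 and 3 are those that Theorem 1 provides without support information. For the hinge loss, a margin of order $S^{-1/4}\sqrt{\log S}$ preserves this rate. For the squared hinge loss, every vanishing margin worsens it in the worst case.

## 4. Exact supports

We now remove the padding. The most common constraints already cause a dependence on the dimension.

**Theorem 3.** *Let $N\ge2$, let the norm be any $\ell_q$-norm with $1\le q\le\infty$, and let $\ell(w)=(1-w)^+$. Suppose that $\mathbb P^*$ is uniform on $\{e_1,\dots,e_N\}$ and that $\mathcal Z\subseteq\mathbb R_+^N$. Then*

$$\mathbb E[\hat r]\ge c\min\{1,\sqrt{N/S}\}.$$

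The theorem covers the orthant, the unit box and the simplex. Under the maximum norm, a small fixed radius is valid with $O(\log N)$ samples when the support is ignored. Once the box $[0,1]^N$ is imposed, the same radius can require $\Omega(N)$ samples.

Curved supports behave differently. For a compact convex set $\mathcal Z$, let $\omega(u)$ be the supremum, over $\|\beta\|_*=1$, of the diameter of the cap

$$\Big\{z\in\mathcal Z:\ \beta^\top z\ge\max_{v\in\mathcal Z}\beta^\top v-u\Big\}.$$

**Theorem 4.** *Let $d=(D+\log(1/\delta))/S$ and $r_0=C_p(\sqrt d+M(d)^{1/p})$, with $C_p$ sufficiently large. Each of the following holds with probability at least $1-\delta$, for all convex nonnegative losses.*

1. *For any norm and any ellipsoid $\mathcal Z\subseteq\mathcal B$, we have $\hat r\le r_0$ with $D=1$.*
2. *For a $D$-smooth norm and any compact convex $\mathcal Z$, we have $\hat r\le2\omega(r_0)$.*

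For example, if $\mathcal Z=\mathcal B$ for the $\ell_q$-norm with $2\le q<\infty$, Clarkson's inequality gives $\omega(u)\le2(qu)^{1/q}$. The required radius therefore vanishes uniformly in the dimension. We do not claim that the rate in part 2 is sharp.

## 5. Binary classification

The upper bounds extend to the classification model of Sim et al. (2021, Problem 24), which has a separate support set for each class. Apply them to each class conditionally on the labels, and let $\hat r_1,\hat r_2$ be the two required radii. Suppose that the true class probabilities belong to the ambiguity set of that model. Minkowski's inequality then bounds the true loss of every feasible solution by $T+\kappa\max\{\hat r_1,\hat r_2\}$.

The lower bounds so far concern guarantees for all predictors. We next show that support information can also spoil the optimal predictor, however the model is tuned.

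Let the label $y$ be uniform on $\{-1,1\}$, and let the features be $z=(y/4,e_I)$, where $I$ is uniform on $[N]$ and independent of $y$. The first feature determines the label, and the others encode an irrelevant category. We use the maximum norm, and we give both classes the convex hull of the feature support,

$$\mathcal Z=[-\tfrac14,\tfrac14]\times\operatorname{conv}\{e_1,\dots,e_N\}.$$

For a score $g(z_0,x)=\alpha+bz_0+\theta^\top x$, define

$$L_s=\sup_{z\in\mathcal Z}\big\{(1-\hat y_sg(z))^+-\kappa\|z-\hat z_s\|\big\},\qquad V(g,\kappa)=\Big(\frac1S\sum_{s\in[S]}L_s^p\Big)^{1/p}.$$

With empirical class probabilities, the robust satisficing model minimizes $\kappa$ subject to $V(g,\kappa)\le T$. Let $V_0$ be the smallest value of $V$ among constant scores.

**Theorem 5.** *Suppose that the sampled categories are distinct and that each class has at least three samples.*

1. *For every target $T\in[0,V_0)$, every optimal robust satisficing solution has $b=0$ and true misclassification probability $1/2$. The same holds for every minimizer of $V(g,\kappa)+\kappa r$, for every $r>0$.*
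2. *If $\mathcal Z$ is replaced by $\mathbb R^{N+1}$, the robust satisficing solution at $T=0$ is unique and has true misclassification probability zero.*

The hypothesis holds with probability tending to one when $S\to\infty$ and $N/S^2\to\infty$. The simplex constraint makes memorizing all the categories no more fragile than memorizing two of them. Since the conclusion holds at every nontrivial target, tuning the target cannot repair it.

## 6. Conclusion

Support information lowers the robust objective at a given radius, but it can raise the radius that is needed for a valid guarantee. For bounded data and linear predictors, we have determined the worst-case size of this effect in the tractable type-$p$ models. Our lower bounds use the hinge loss, and particular losses or supports may admit smaller radii. For the exact Wasserstein model with $1<p\le2$, a squared logarithm separates our bounds on the first term. Unbounded data and nonlinear predictors remain open.

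## A. Proof of Results

We use symmetrization, the Rademacher contraction principle, and the Sudakov–Fernique, bounded differences and Bousquet inequalities in their standard forms (Boucheron et al. 2013).

A *link* is a 1-Lipschitz function on $[-1,1]$. For $0<t\le4$, the links with values in $[0,4]$ have a $t$-net in the supremum norm with at most $e^{C/t}$ elements. For a function $\psi$ of the score $w=\beta^\top z$, we write

$$\operatorname{dev}(\psi)=\mathbb E_{\mathbb P^*}[\psi(w)]-\mathbb E_{\hat{\mathbb P}}[\psi(w)].$$

Lemmas 1–4 assume a $D$-smooth norm. Lemmas 1–3 and their proofs also apply in a separable Hilbert space, with $D=1$.

**Lemma 1.** *Fix $z_1,\dots,z_S\in\mathcal B$ and $0<\sigma\le\tau\le4$, and put $\lambda=\log(e\tau/\sigma)$. Let $\mathcal H$ consist of the vectors $h=(\psi(\beta^\top z_s))_{s\in[S]}$, where $\|\beta\|_*\le1$ and $\psi$ is a link with values in $[0,\tau]$. For independent uniform signs $\xi_s$,*

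$$\mathbb E\sup\Big\{\sum_s\xi_sh_s^2:\ h\in\mathcal H,\ \sum_sh_s^2\le S\sigma^2\Big\}\le C\sigma\sqrt{SD\lambda}.$$

*Proof of Lemma 1.* **Step 1: a fixed set of samples.** We first show that, for every $B\subseteq[S]$,

$$\mathbb E\sup_{h\in\mathcal H}\sum_{s\in B}\xi_sh_s\le C\sqrt{D|B|}. \tag{4}$$

Up to a constant factor, we may replace the signs by standard Gaussian variables $\gamma_s$. Let $\pi_k(\psi)$ be a nearest point to $\psi$ in a $4\cdot2^{-k}$-net, with a single point at $k=0$. Attach independent standard Gaussian variables to the points of these nets, and put

$$Y_\psi=16\sum_{k\ge1}2^{-k}\gamma_{k,\pi_k(\psi)}.$$

The bound on the net sizes gives $\mathbb E\sup_\psi Y_\psi\le C$. If $k$ is the first index with $\pi_k(\psi)\ne\pi_k(\psi')$, then $\|\psi-\psi'\|_\infty\le16\cdot2^{-k}$. Hence $\mathbb E(Y_\psi-Y_{\psi'})^2\ge\|\psi-\psi'\|_\infty^2$.

The increments of $\sum_{s\in B}\gamma_s\psi(\beta^\top z_s)$ are therefore dominated in mean square by those of

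$$\sqrt2\sum_{s\in B}\gamma_s\beta^\top z_s+\sqrt{2|B|}\,Y_\psi.$$

Iterating Definition 2 gives $\mathbb E\|\sum_{s\in B}\gamma_sz_s\|^2\le D|B|$. The Sudakov–Fernique inequality now proves (4).

**Step 2: describing the maximizer.** It suffices to take the supremum in the lemma over a finite set. Let $h$ be a maximizer, represented by $(\beta,\psi)$; these depend on $\xi$. For $i\ge0$, put

$$t_i=\tau2^{-i},\qquad\mu_i=(\sigma/\tau)^216^{-i}.$$

Start with $u=0$ and perform stages $i=0,1,\dots$, carrying $u$ from one stage to the next. During stage $i$, consider the set

$$E=\{s:\ |(\beta-\nabla\Phi(u))^\top z_s|>t_i/2\}.$$

While $|E|>\mu_iS$, choose $s\in E$ uniformly at random. Record $s$ and the sign $\varsigma$ of $(\beta-\nabla\Phi(u))^\top z_s$, add $\varsigma t_iz_s/(2D)$ to $u$, and recompute $E$.

The potential $\Phi(u)-\beta^\top u$ starts at zero and is always at least $-1/2$. By Definition 2, each update in stage $i$ decreases it by at least $t_i^2/(8D)$. The numbers $n_i$ of updates thus satisfy

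$$\sum_in_it_i^2\le4D. \tag{5}$$

At the end of stage $i$, record a stop symbol and a net element $\psi_i$ within $t_i/2$ of $\psi$. Let $R_i$ be the entire record so far. It determines a vector $h^{(i)}$, obtained by clipping each $\nabla\Phi(u)^\top z_s$ to $[-1,1]$ and applying $\psi_i$. We have

$$|h_s-h_s^{(i)}|\le t_i\quad\text{outside a set }E_i\text{ with }|E_i|\le\mu_iS.$$

Assign weight $1/(4S)$ to each signed index, weight $1/2$ to the stop symbol, and uniform weights to the elements of each net. The product weights $\Pi(R_i)$ sum to at most one over all records with $i+1$ stages. Given $\xi$, a record has probability $Q(R_i\mid\xi)\le\prod_{k\le i}(\mu_kS)^{-n_k}$. Therefore

$$\log\frac{Q(R_i\mid\xi)}{\Pi(R_i)}\le I_i:=\sum_{k\le i}\Big(n_k\log\frac4{\mu_k}+\frac C{t_k}\Big).$$

Exchanging the order of summation and using (5), we obtain, for every $m\ge0$,

$$\sum_{i\le m}t_i^2(I_i+1)\le CD(\lambda+m). \tag{6}$$

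**Step 3: decomposition by magnitude.** Let $J=\lceil\log_2(\tau/\sigma)\rceil$, so that $J\le C\lambda$. For $0\le x\le\tau$, write

$$x^2=\min\{x,t_J\}^2+\sum_{j<J}q_j(x),\qquad q_j(x)=\min\{x,t_j\}^2-\min\{x,t_{j+1}\}^2.$$

The first term is $2\sigma$-Lipschitz. By contraction and (4), it contributes at most $C\sigma\sqrt{SD}$. The function $q_j$ is $2t_j$-Lipschitz, takes values in $[0,t_j^2]$, and vanishes for $x\le t_{j+1}$.

For $l\ge4$, define

$$A_{j,l}=\{s:\ h_s^{(j+l)}>t_{j+1}-3t_{j+l}\},\qquad B_{j,l}=A_{j,l}\setminus\bigcup_{4\le k<l}A_{j,k}.$$

The set $B_{j,l}$ is determined by $R_{j+l}$. Since $E_i$ is eventually empty, for each $j$ these disjoint sets cover all $s$ with $q_j(h_s)\ne0$.

If $s\in A_{j,4}\setminus E_{j+4}$, then $h_s>t_j/4$. Moreover, $\sum_jt_j^2\mathbf 1\{h_s>t_j/4\}\le Ch_s^2$. If $l>4$ and $s\in A_{j,l}$ lies outside $E_{j+l}\cup E_{j+l-1}$, then

$$h_s^{(j+l-1)}>t_{j+1}-6t_{j+l}=t_{j+1}-3t_{j+l-1},$$

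so $s\in A_{j,l-1}$. Thus $|B_{j,l}|\le2\mu_{j+l-1}S$ for $l>4$. Together, these observations give

$$\sum_{j<J}t_j^2|B_{j,l}|\le C16^{-l}S\sigma^2\qquad\forall l\ge4. \tag{7}$$

**Step 4: summation.** For a fixed set $B$, apply contraction, (4) and the bounded differences inequality. They give

$$\sup_{h'\in\mathcal H}\sum_{s\in B}\xi_sq_j(h'_s)\le t_j\sqrt{|B|}\,\big(C\sqrt D+t_jX_{j,B}\big),$$

where $X_{j,B}\ge0$ satisfies $\Pr[X_{j,B}>x]\le e^{-x^2/2}$. In particular, $\mathbb E\exp(X_{j,B}^2/4)\le2$.

Put $X_{j,l}=X_{j,B_{j,l}}$. Summing over records and using $Qe^{-I_{j+l}}\le\Pi$ gives $\mathbb E\exp(X_{j,l}^2/4-I_{j+l})\le2$. By Jensen's inequality, $\mathbb EX_{j,l}^2\le4\mathbb E(I_{j+l}+1)$. Since $t_j=2^lt_{j+l}$, inequality (6) implies

$$\mathbb E\sum_{j<J}t_j^2X_{j,l}^2\le C4^lD(\lambda+l).$$

By (7) and the Cauchy–Schwarz inequality, the functions $q_j$ contribute in total at most

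$$C\sigma\sqrt S\sum_{l\ge4}4^{-l}\Big(\sqrt{JD}+2^l\sqrt{D(\lambda+l)}\Big)\le C\sigma\sqrt{SD\lambda}.\qquad\square$$

**Lemma 2.** *Let $d=(D+\log(1/\delta))/S\le1$. With probability at least $1-\delta$, the following hold for all $\|\beta\|_*\le1$. Whenever $0<\sigma\le\tau\le4$ and a link satisfies $0\le\psi\le\tau$ and $\mathbb E_{\mathbb P^*}[\psi^2]\le\sigma^2$,*

$$|\operatorname{dev}(\psi^2)|\le C\big(\sigma\sqrt{d\lambda}+d\lambda\big),\qquad\lambda=\log(e\tau/\sigma). \tag{8}$$

*In addition, every link satisfies*

$$|\operatorname{dev}(\psi)|\le C\sqrt d. \tag{9}$$

*Proof of Lemma 2.* Fix $\sigma$ and $\tau$, and let $W$ be the supremum of the left side of (8). Every empirical second moment in this class is at most $\min\{\tau^2,\sigma^2+W\}$. The class contains zero, so symmetrization and Lemma 1 give

$$\mathbb EW\le C\sqrt{d\lambda}\sqrt{\sigma^2+\mathbb EW}.$$

Hence $\mathbb EW\le C(\sigma\sqrt{d\lambda}+d\lambda)$. By Bousquet's inequality, with probability at least $1-e^{-x}$,

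$$W\le2\mathbb EW+C\big(\sigma\tau\sqrt{x/S}+\tau^2x/S\big).$$

Apply this with $\tau=4\cdot2^{-i}$, $\sigma=\tau2^{-k}$ and $x=\log(4/\delta)+i+k$, for all integers $i,k\ge0$. The failure probabilities sum to less than $\delta$, and $\tau^2x/S\le Cd\lambda$. Rounding general $\sigma,\tau$ up to this grid proves (8).

For (9), add a constant so that $0\le\psi\le2$. Then use $4\psi=(\psi+2)^2-\psi^2-4$ and (8) with $\sigma=\tau=4$. $\square$

**Lemma 3.** *On the event of Lemma 2, every nonnegative link and every $\|\beta\|_*\le1$ satisfy*

$$\|\psi\|_{\mathbb P^*}\le\|\psi\|_{\hat{\mathbb P}}+C_p\big(\sqrt d+M(d)^{1/p}\big).$$

*For $d>1$, this inequality holds for every sample.*

*Proof of Lemma 3.* The last statement holds because the range of a link has length at most 2. Let $d\le1$, $A=\|\psi\|_{\mathbb P^*}$ and $B=\|\psi\|_{\hat{\mathbb P}}$. We may assume that $A>B$ and $A\ge\sqrt d+M(d)^{1/p}$. Then

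$$A-B\le\operatorname{dev}(\psi^p)/A^{p-1}.$$

If $m=\max\psi>4$, then $A\ge m/2$ and $\psi^p$ is $pm^{p-1}$-Lipschitz, so (9) suffices. Assume from now on that $\psi\le4$.

For $p=2$, apply (8) with $\sigma=A$ and $\tau=4$. Since $d\lambda\le CM(d)\le CA^2$, we obtain $A-B\le C\sqrt{M(d)}$.

For $p>2$, apply the case $p=2$ to a multiple of the $C_p$-Lipschitz function $\psi^{p/2}$. This gives

$$(A-B)^{p/2}\le A^{p/2}-B^{p/2}\le C_p\sqrt{M(d)}.$$

For $p<2$, use the identity

$$x^p=\frac{p(2-p)}2\int_0^\infty\min\{x,\tau\}^2\,\tau^{p-3}\,\mathrm d\tau.$$

The part with $\tau\le A$ is a $pA^{p-1}$-Lipschitz function of $x$. By (9), it contributes at most $CA^{p-1}\sqrt d$ to $\operatorname{dev}(\psi^p)$. For $\tau>A$, we have $\mathbb E_{\mathbb P^*}[\min\{\psi,\tau\}^2]\le A^p\tau^{2-p}$, so (8) yields

$$\operatorname{dev}(\min\{\psi,\tau\}^2)\le C\Big(A^{p/2}\tau^{1-p/2}\sqrt{d\log(e\tau/A)}+d\log(e\tau/A)\Big).$$

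For $\tau>4$, this follows from the case $\tau=4$. Integrating gives at most $C_p(A^{p-1}\sqrt d+A^{p-2}d)\le C_pA^{p-1}\sqrt d$. $\square$

The next lemma quantifies the gain from padding.

**Lemma 4.** *Work on the event of Lemma 2. Let $\|\beta\|_*=1$ and $\sqrt d\le\eta\le1$, and let $[a,b]$ be the convex hull of $\beta^\top\mathcal Z^*$. Every convex function $G:\mathbb R\to\mathbb R_+$ that vanishes somewhere satisfies*

$$\mathbb E_{\mathbb P^*}[G(w)]\le\mathbb E_{\hat{\mathbb P}}\Big[\max_{|h|\le6\eta}G(w+h)\Big]+CM(d/\eta^2)\min\Big\{\max_{[a,b]}G,\ \operatorname{Lip}(G)\,\eta\log^2(e/\eta)\Big\}.$$

*The Lipschitz constant $\operatorname{Lip}(G)$ may be infinite.*

*Proof of Lemma 4.* Write $m=M(d/\eta^2)$. Fix $t\in[b-2,b]$, and put

$$\bar\tau=b-t+\eta\in[\eta,3],\qquad x=\min\{(w-t+\eta)^+,\bar\tau\}.$$

For $w\le b$, direct integration gives

$$H:=\frac12\int_\eta^\infty\min\{x,\tau\}^2\,\frac{\mathrm d\tau}{\tau^2}=(w-t)^++\frac{\min\{x,\eta\}^2}{2\eta}\le(w-t+\eta)^+. \tag{10}$$

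Let $\mu=\eta^{-2}\mathbb E_{\mathbb P^*}[\min\{x,\eta\}^2]$ and $\bar\mu=\max\{\mu,m\}\le1$. For $\tau\ge\eta$, the second moment of $\min\{x,\tau\}$ is at most $\tau^2\bar\mu$. Since $\bar\mu\ge d/\eta^2$, we also have $d\log(e/\bar\mu)\le\eta^2m$. Applying (8) at height $\min\{\tau,\bar\tau\}$ gives

$$\operatorname{dev}(\min\{x,\tau\}^2)\le C\big(\min\{\tau,\bar\tau\}\,\eta\sqrt{\bar\mu m}+\eta^2m\big).$$

Consequently, $\operatorname{dev}(H)\le C\eta\big(\sqrt{\bar\mu m}\log(e\bar\tau/\eta)+m\big)$. Use (10) and $\mu\ge\bar\mu-m$, and maximize over $\bar\mu$. We obtain

$$\mathbb E_{\mathbb P^*}[(w-t)^+]-\mathbb E_{\hat{\mathbb P}}[(w-t+\eta)^+]\le\operatorname{dev}(H)-\frac{\eta\mu}2\le C\eta m\log^2(e\bar\tau/\eta). \tag{11}$$

We claim that, for all $t\in[a,b]$,

$$\mathbb E_{\mathbb P^*}[(w-t)^+]\le\mathbb E_{\hat{\mathbb P}}[(w-t+2\eta)^+]+Cm\min\{b-t,\ \eta\log^2(e/\eta)\}. \tag{12}$$

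When $b-t\ge\eta$, this follows from (11), because $\eta\log^2(e\bar\tau/\eta)\le C\bar\tau\le2C(b-t)$ and $\bar\tau\le3$. When $b-t<\eta$, apply (11) at $b-\eta$ and use

$$(w-t)^+\le\frac{b-t}\eta\,(w-b+\eta)^+\qquad\forall w\le b.$$

Now let $G(w_0)=0$, and write $G=G_++G_-$, where $G_+$ vanishes to the left of $w_0$ and $G_-$ vanishes to its right. The function $G_+$ is convex and nondecreasing. Hence there is a nonnegative measure $\nu$ on $[a,b)$ such that

$$G_+(w)\ge G_+(a)+\int(w-t)^+\,\nu(\mathrm dt)\qquad\forall w\ge a,$$

with equality on $[a,b]$. Its mass is at most $\operatorname{Lip}(G)$, and $\int(b-t)\,\nu(\mathrm dt)\le G_+(b)$. Integrate (12) against $\nu$, and treat $G_-$ in the same way using $-\beta$. This proves the lemma with $G_+(w+2\eta)+G_-(w-2\eta)$ in place of the maximum.

It remains to bound this sum by $\max\{G(w+6\eta),G(w-6\eta)\}$. If $|w-w_0|\ge2\eta$, one summand vanishes and monotonicity suffices. Otherwise, convexity and $G(w_0)=0$ give $G_\pm(w\pm2\eta)\le\frac12G(w\pm6\eta)$. $\square$

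*Proof of Theorem 1.* Write $m=M(d/\varepsilon^2)$. If $\varepsilon<24\sqrt d$, then $m\ge c$, and (3) proves both bounds. Otherwise $d\le1$, and we work on the event of Lemma 2. The case $\beta=0$ is immediate. We absorb the intercept and the length of $\beta$ into the loss, so that $\|\beta\|_*=1$ and $f(z)=\phi(\beta^\top z)$ with $\phi$ convex and nonnegative. Let $[a,b]$ be as in Lemma 4.

Two kinds of moves are available from every sample. Padding allows its score to change by any $h\in[-\varepsilon,\varepsilon]$ at distance $|h|$. The sample can also move, at distance at most 2, to a point of $\mathcal Z^*$ at which the loss equals $\bar\phi=\max_{[a,b]}\phi$.

**Part 1.** Inequality (2) is immediate for $\kappa=0$, and otherwise we rescale to $\kappa=1$. Replace $\phi$ by $\max\{\phi,\bar\phi-2\}$, which dominates the original loss. The two moves show that the original function $f_1$ is, at each sample, at least

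$$\Gamma(w)=\max_{|h|\le\varepsilon}\{\phi(w+h)-|h|\}.$$

Let $U$ be the set of points at which $\phi$ has a subgradient in $[-2,2]$. It is a closed interval, and it is nonempty because $\phi$ is bounded below. Let $\phi_0(w)$ be the value of $\phi$ at the point of $U$ nearest to $w$. Then $\phi_0$ is 2-Lipschitz and $(\bar\phi-2)^+\le\phi_0\le\phi$. The function $G=\phi^p-\phi_0^p$ is convex and nonnegative, vanishes on $U$, and is at most $2p\bar\phi^{p-1}$ on $[a,b]$.

We claim that

$$\phi_0(w)^p+G(w+h)\le\Gamma(w)^p\qquad\forall|h|\le\varepsilon/4. \tag{13}$$

This is clear if $w+h\in U$. By symmetry, suppose that $w+h$ lies to the right of $U$. We have $\phi_0(w)\le\phi_0(w+h)+\varepsilon/2$ and $\phi_0(w+h)\le\phi(w+h)$. Since the increments of $x^p$ are nondecreasing, the left side of (13) is at most $(\phi(w+h)+\varepsilon/2)^p$. The slope of $\phi$ beyond $w+h$ is at least 2, so

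$$\Gamma(w)\ge\phi(w+\varepsilon)-\varepsilon\ge\phi(w+h)+2(\varepsilon-h)-\varepsilon\ge\phi(w+h)+\varepsilon/2.$$

This proves (13).

Put $B=\|\Gamma\|_{\hat{\mathbb P}}$, and note that $\bar\phi\le B+2$ and $\|\phi_0\|_{\hat{\mathbb P}}\le B$. Lemma 4 with $\eta=\varepsilon/24$, together with (13), gives

$$\|\phi\|_{\mathbb P^*}^p\le B^p+\operatorname{dev}(\phi_0^p)+C_pm(B^{p-1}+1).$$

Apply Lemma 3 to $\phi_0/2$. It gives $\operatorname{dev}(\phi_0^p)\le(B+\rho)^p-B^p$ with $\rho=C_p(\sqrt d+M(d)^{1/p})$. For $x,y\ge0$, we have $(x+y)^p-x^p\ge\frac12(x^{p-1}y+y^p)$. Since $m\le m^{1/p}$, it follows that

$$\|\phi\|_{\mathbb P^*}\le B+\rho+C_pm^{1/p}.$$

Finally, $M(d)\le m$, which proves part 1.

**Part 2.** For $r>0$, strong duality (Blanchet and Murthy 2019, Theorem 1) states that the worst-case expectation of $f^p$ equals

$$\inf_{\zeta\ge0}\Big\{\zeta r^p+\frac1S\sum_{s\in[S]}\sup_{z\in\mathcal Z}\big(f(z)^p-\zeta\|z-\hat z_s\|^p\big)\Big\}.$$

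We show that each term in this infimum is at least $\mathbb E_{\mathbb P^*}[f^p]$. This is immediate for $\zeta=0$, and otherwise we rescale to $\zeta=1$. With the original $\phi$, put

$$F=\max\{\phi^p,\bar\phi^p-2^p\},\qquad\Gamma(w)=\max_{|h|\le\varepsilon}\{F(w+h)-|h|^p\}.$$

By the two moves, it suffices to prove $\mathbb E_{\mathbb P^*}[F]\le\mathbb E_{\hat{\mathbb P}}[\Gamma]+r^p$.

Let $\varepsilon_k=\varepsilon2^{-k}$ and $s_k=4\varepsilon_k^{p-1}$. Let $K$ be the last index with $\varepsilon_K\ge24\sqrt d$. Define $F_k$ as the largest $s_k$-Lipschitz minorant of $F$, with $F_{-1}=F$ and $s_{-1}=\infty$. The derivative of $F_k$ is that of $F$ clipped to $[-s_k,s_k]$. Thus

$$F=F_K+\sum_{k=0}^KG_k,\qquad G_k=F_{k-1}-F_k,$$

and each $G_k$ is convex, nonnegative and vanishes somewhere. Moreover, $G_0\le2^p$ on $[a,b]$, and $\operatorname{Lip}(G_k)\le s_{k-1}$ for $k\ge1$.

We claim that

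$$\sum_{k=0}^K\Big(\max_{|h|\le\varepsilon_k/4}G_k(w+h)-G_k(w)\Big)\le\Gamma(w)-F(w). \tag{14}$$

The right side is nonnegative, so suppose that some summand is nonzero, and let $k$ be the first such index. Let $L$ be the Lipschitz constant of $F$ on $[w-\varepsilon_k/4,w+\varepsilon_k/4]$. Then $L>s_k$. On this interval, $G_j$ has Lipschitz constant at most $(\min\{L,s_{j-1}\}-s_j)^+$, and these numbers sum to at most $L$. The left side of (14) is therefore at most $L\varepsilon_k/4$.

By convexity, $F$ has outward slope at least $L$ at one endpoint of the interval. Moving a distance $\varepsilon_k$ from $w$ in that direction increases $F$ by at least $\frac34L\varepsilon_k-\frac14L\varepsilon_k$. The cost of this move is $\varepsilon_k^p\le L\varepsilon_k/4$. This proves (14).

Apply (9) to $F_K/s_K$, and apply Lemma 4 to each $G_k$ with $\eta=\varepsilon_k/24$. Since $\varepsilon_K<48\sqrt d$, inequality (14) gives

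$$\mathbb E_{\mathbb P^*}[F]-\mathbb E_{\hat{\mathbb P}}[\Gamma]\le C_p\Big(m+d^{p/2}+d\sum_{k=1}^K\varepsilon_k^{p-2}\log(e\varepsilon_k^2/d)\log^2(e/\varepsilon_k)\Big).$$

The last term is at most $C_pd^{p/2}\log^2(eS)$ for $p<2$, at most $Cd\log^4(eS)$ for $p=2$, and at most $C_pM(d)\le C_pm$ for $p>2$. Taking $p$th roots completes the proof. $\square$

*Proof of Theorem 2.* We give one distribution for each term; the better of the two proves the theorem.

**The first term.** Take $f(z)=(\alpha+\beta^\top z)^+$ with $\|\beta\|_*=1$, which is a hinge loss after a change of parameters. Since $f$ is 1-Lipschitz, $f_1=f$ at the samples. Letting $\alpha\to\infty$ in (2) and optimizing over $\beta$ gives

$$\hat r\ge\big\|\mathbb E_{\mathbb P^*}[z]-\mathbb E_{\hat{\mathbb P}}[z]\big\|.$$

For the Euclidean norm, take the uniform distribution on $\{\pm e_1\}$. For the maximum norm, take the uniform distribution on $\{\pm1\}^N$. The standard lower bounds for averages of independent signs, and for the maximum of $N$ such averages, give $c\min\{1,\sqrt{D/S}\}$.

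**The second term.** Let $m=1$ for the Euclidean norm, and let $m=\min\{S,\lfloor\frac12\log_2N\rfloor\}$ for the maximum norm. Put

$$k=\min\Big\{\Big\lfloor\frac1{48\varepsilon^2}\Big\rfloor,\Big\lfloor\frac Sm\Big\rfloor\Big\}\ge1,\qquad x=\frac{mk}S\le1,\qquad n=\Big\lceil\frac{8k}{M(x)}\Big\rceil.$$

Then $x\ge c\min\{1,D/(\varepsilon^2S)\}$, $n\le9k/M(x)$ and $mn\le9S$. Divide $[mn]$ into $m$ blocks of size $n$.

We construct points $z_1,\dots,z_{mn}\in\mathcal B$ with two properties. First, the first $mn$ coordinates of $z_i$ form $e_i$. Second, if a set $A$ has at most $k$ elements in each block, then some $\beta$ satisfies

$$\beta^\top z_i=\mathbf 1\{i\in A\}\quad\forall i,\qquad\|\beta\|_*\le\sqrt{3k}. \tag{15}$$

For the Euclidean norm, take $z_i=e_i$ and $\beta=\mathbf 1_A$.

For the maximum norm, take a list of at most $(2n)^4$ sign vectors of length $n$ whose coordinates are 4-wise independent and unbiased under the uniform distribution on the list. Such a list is obtained by evaluating the polynomials of degree at most three over a binary field and retaining one bit. The second and fourth moments give $\mathbb E|h^\top v|\ge\|v\|_2/\sqrt3$ for a uniform member $h$ of the list.

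For each $h$ and each $\varsigma\in\{\pm1\}^m$, append a feature whose values on the $mn$ points form the column $(\varsigma_1h,\dots,\varsigma_mh)$. In total, we use at most $9S+\sqrt N(18S)^4\le N$ coordinates. For any vector $v=(v_1,\dots,v_m)$, written in blocks, the largest inner product with these columns is

$$\max_h\sum_{j\in[m]}|h^\top v_j|\ge\frac1{\sqrt3}\sum_{j\in[m]}\|v_j\|_2\ge\frac{\mathbf 1_A^\top v}{\sqrt{3k}}.$$

By separation, $\mathbf 1_A/\sqrt{3k}$ belongs to their convex hull. This proves (15).

Let $\mathbb P^*$ be uniform on these points, and put $\Lambda=\log(e/x)$. A given point is unobserved with probability at least $e^{-2S/(mn)}\ge e^{-\Lambda/4}$. The number of unobserved points in a block thus has mean at least

$$ne^{-\Lambda/4}\ge8k\,e^{3\Lambda/4-1}/\Lambda\ge6k.$$

Its variance is at most its mean, because the indicators are negatively correlated. By Chebyshev's inequality, it is at least $k$ with probability at least $3/4$. Form $A$ by selecting $k$ unobserved points from every block that has that many. Then $|A|\le mk$ and $\mathbb E|A|\ge3mk/4$.

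Choose $\beta$ as in (15), and let $f(z)=(2\beta^\top z-1)^+$. Every $z\in\mathcal Z$ has the form $\sum_i\theta_iz_i+\varepsilon u$, where $\theta$ is a probability vector and $u\in\mathcal B$. Since $\varepsilon\sqrt{3k}\le1/4$, we have $\beta^\top z\le\sum_{i\in A}\theta_i+1/4$. Hence $f\le3/2$ on $\mathcal Z$.

If $f(z)>0$, then $\sum_{i\in A}\theta_i>1/4$. For any observed point $z_i$, the $i$th coordinate of $z$ is then less than $3/4+\varepsilon\le7/8$, so $\|z-z_i\|>1/8$. It follows that $f_{12}$ vanishes at every sample. Therefore

$$12\,\mathbb E[\hat r]\ge\mathbb E\Big[\Big(\frac{|A|}{mn}\Big)^{1/p}\Big]\ge\frac34\Big(\frac kn\Big)^{1/p}\ge\frac{M(x)^{1/p}}{12}.\qquad\square$$

*Proof of Corollary 1.* Take $D=1$ and $\delta=e^{-x}$ in Theorem 1. The resulting bound is at most $C_p(1+x)$ times the asserted order. Integrating over $x$ gives the upper bound in expectation, and Theorem 2 gives the lower bound. The three consequences follow because the inverse of $M$ on $(0,1]$ has order $y/\log(e/y)$. $\square$

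*Proof of Theorem 3.* Let $A$ be the set of indices whose empirical frequency exceeds $1/N$. For $\alpha\ge1$, take $f(z)=(\alpha-\sum_{i\in A}z_i)^+$. On the orthant, we have $f\le\alpha$, and $f(z)\le\alpha-1+|1-z_i|$ for every $i\in A$. Hence $f_1(e_i)=f(e_i)$ for all $i$. Letting $\alpha\to\infty$ in (2) shows that $\hat r$ is at least the total variation distance between $\hat{\mathbb P}$ and $\mathbb P^*$.

If $S<N$, the expected unobserved mass is $(1-1/N)^S\ge1/4$. If $S\ge N$, a centered category count $X$ has variance $v\ge S/(2N)\ge1/2$ and fourth moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{v/5}$. The expected total variation distance is thus $N\,\mathbb E|X|/(2S)\ge c\sqrt{N/S}$. $\square$

*Proof of Theorem 4.* As before, we may take $\kappa=1$ and assume that $f$ is not constant on $\mathcal Z$.

**Part 1.** Write $\mathcal Z=\{z^\circ+Ax:\|x\|_2\le1\}$ with $A$ injective. Since $z^\circ\pm Ax\in\mathcal B$ for $\|x\|_2\le1$, we have $\|Ax\|\le\|x\|_2$ for all $x$. In these coordinates, $f=\phi(\gamma^\top x)$ for a Euclidean unit vector $\gamma$. For $|\theta|\le\pi/2$, define the nonnegative 1-Lipschitz function

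$$\psi(\theta)=\max_{|\theta'|\le\pi/2}\{\phi(\sin\theta')-|\theta-\theta'|\}.$$

Every $x$ in the Euclidean unit ball can be written as $\gamma\sin\theta+v\cos\theta$, where $\theta=\arcsin(\gamma^\top x)$, $v\perp\gamma$ and $\|v\|_2\le1$. Replacing $\theta$ by $\theta'$ keeps the point in the ball and moves it by at most $|\theta-\theta'|$. Therefore, on $\mathcal Z$,

$$f\le\psi\big(\arcsin(\gamma^\top x)\big)\le f_1.$$

We now use the tensor power device of Krivine (1979). We have $\frac2\pi\arcsin t=\sum_ja_jt^j$ with $a_j\ge0$ and $\sum_ja_j=1$. The map $V(x)=(\sqrt{a_j}\,x^{\otimes j})_j$ takes values in the unit ball of a separable Hilbert space, and

$$\tfrac2\pi\arcsin(\gamma^\top x)=\langle V(\gamma),V(x)\rangle.$$

Lemma 3, applied in this space to the link $t\mapsto\frac2\pi\psi(\pi t/2)$, proves part 1.

**Part 2.** Write $f=\phi(\beta^\top z)$ with $\|\beta\|_*=1$, and let $[a,b]=\beta^\top\mathcal Z$ and $L=\omega(r_0)/r_0$. Take $v\in\mathcal Z$ with score $w$, and a point $z^\circ\in\mathcal Z$ with score $b$. Considering the part of the segment from $z^\circ$ to $v$ that lies in the cap of depth $r_0$ gives

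$$\|v-z^\circ\|\le\omega(r_0)\max\{1,(b-w)/r_0\}.$$

Moving along this segment reaches any score $w'\in[w,b]$ at distance at most $\omega(r_0)+L|w-w'|$. The same holds for $w'\in[a,w]$, by using $-\beta$. The $L$-Lipschitz function

$$\psi(w)=\max_{w'\in[a,b]}\big(\phi(w')-L|w-w'|\big)^+$$

thus satisfies $f\le\psi(\beta^\top z)\le f_1+\omega(r_0)$ on $\mathcal Z$. Lemma 3 gives $\hat r\le\omega(r_0)+Lr_0=2\omega(r_0)$. $\square$

*Proof of Theorem 5.* **Part 1.** Fix $(g,\kappa)$. Let $L_+$ and $L_-$ be the smallest values of $L_s$ in the positive and negative classes, attained at samples with categories $i$ and $j$. Both points $(\pm\frac14,\frac12(e_i+e_j))$ lie in $\mathcal Z$ at distance $1/2$ from each of these samples. Move the positive sample to the point with the lower score, and the negative sample to the other point. This gives

$$L_++L_-+\kappa\ge2+|b|/2. \tag{16}$$

Conversely, take $u,v\ge0$ with $u+v\le2$. Consider the score with $\alpha=b=0$ that assigns $1-u$ to the categories of the positive samples and $v-1$ to all other categories. Put $\kappa'=2-u-v$. A move of length $t$ from a sample transfers at most mass $t$ away from its category, so it changes the score by at most $\kappa't$. With multiplier $\kappa'$, every positive sample therefore has $L_s=u$, and every negative sample has $L_s=v$.

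If $L_++L_-\le2$, take $(u,v)=(L_+,L_-)$. This does not increase $V$, and (16) gives $\kappa'\le\kappa-|b|/2$. Thus a solution with $b\ne0$ is optimal in neither model.

If $L_++L_->2$, take $u\le L_+$ and $v\le L_-$ with $u+v=2$. The new score is constant, has $\kappa'=0$, and strictly decreases $V$. The original solution then does not minimize $V+\kappa r$. It also has $V>V_0$, so it is infeasible for $T<V_0$.

These comparisons show that both optima are attained within the compact family indexed by $(u,v)$, and that every optimal solution has $b=0$. The score of a new observation is then independent of its label, so the misclassification probability is $1/2$.

**Part 2.** Without a support constraint, the model at $T=0$ minimizes $|b|+\|\theta\|_1$ subject to $\hat y_sg(\hat z_s)\ge1$ for all $s$. Average these constraints within each class and add the two averages. The categories are distinct and each class has at least three samples, so

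$$b/2+\|\theta\|_1/3\ge2.$$

Hence $|b|+\|\theta\|_1\ge4$, with equality only when $b=4$ and $\theta=0$. The constraints then hold exactly when $\alpha=0$, and the resulting score equals the label. $\square$
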